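\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Id}{\mathbf{I}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Capacity-Distortion Scaling of Collaborative Sensing and Communication over Many-User Gaussian Multiple-Access Channels with Known Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study integrated sensing and communication with $K$ full-duplex transmitters. They send messages to a receiver with $M\le K$ antennas, and each of them estimates one of $J$ Gaussian targets. Their noisy echoes are the only links between them. The targets enter the echoes additively, the signal-to-noise ratios are fixed, and all gains are i.i.d.\ Rayleigh and causally known at every terminal. We prove two results for large $K$. First, if $M\le K/\log K$ and $J\le K/\log^4K$, the tradeoff between the two tasks essentially disappears. A single code attains the sum rate of a centralized $K$-antenna array within $O(\log\log K)$ bits per receive antenna, and gives every transmitter the array's mean-square error $\Theta(J/K)$ within a constant factor. Second, for one target and every $M\le K$, the sum capacity at distortion $D\le1$ is $(1+o(1))\min\{M\log(K^2/M),\,K\log(KD)\}$ whenever $KD\to\infty$. The inner bound combines ergodic interference alignment with a matched filter that the channel computes over the air. The outer bound charges messages and sensing to the same echo entropy. In contrast, consider codes that estimate symbol by symbol from the local echo and from indices decoded by all transmitters, as the known two-user schemes do. Their distortion stays bounded away from zero once $J\ge\log K$.
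\end{abstract}

\begin{IEEEkeywords}
Integrated sensing and communication, multiple access channels, collaborative sensing, capacity-distortion function, ergodic interference alignment, scaling laws.
\end{IEEEkeywords}

\section{Introduction}

In integrated sensing and communication (ISAC), radios use one band and one set of hardware both to deliver data and to observe their surroundings~\cite{FLiu}. Much of the interest lies in networks. If $K$ radios were wired together into an array, they could beamform their data and pool their echoes, and both tasks would gain a factor of order $K$ in signal-to-noise ratio (SNR). Without wires, the radios must coordinate over the channel that they are already using for both tasks. How much of the two gains survives, and whether they can be had together, is a basic question about collaborative ISAC.

The capacity-distortion framework of Kobayashi, Caire, and Kramer~\cite{KCK} makes the question precise, and it settles the case of one transmitter~\cite{KCK,AKWC}. For the two-user multiple access channel (MAC), Kobayashi \textit{et al.}~\cite{KHKC} let the transmitters decode parts of each other's messages from their echoes. Ahmadipour and Wigger~\cite{AW} added an exchange of compressed echoes. Liu, Li, Liu, Ong, and Yener~\cite{Liu}, whose work is our starting point, enlarged the inner bound by retransmitting these descriptions cooperatively and by adding private descriptions for the receiver. Their outer bound contains the full-cooperation sum rate, the distortion of an estimator that sees all echoes, and a new rate-limited constraint. This constraint says that whatever a transmitter learns must pass through its own echo. The bounds in~\cite{Liu} do not meet. They leave open whether the ideal performance described by such an outer bound can be approached, and whether exchanging commonly decoded descriptions is the right way to approach it.

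Large ISAC networks have been studied with other models. Meng \textit{et al.}~\cite{Meng} derive scaling laws for localization by base stations that cooperate over a backhaul. Qiu \textit{et al.}~\cite{Qiu} relate throughput to sensing distance in ad hoc networks. Andrews \textit{et al.}~\cite{Andrews} divide the links of a network between throughput and sensing. For communication alone, the gains of over-the-air cooperation in large networks are well known~\cite{GV,OLT}, and so are those of analog aggregation for estimation alone~\cite{Gastpar}. We know of no earlier matching bounds for many transmitters that must obtain both gains through their echoes.

\subsection{Contributions}

We answer these questions asymptotically for a $K$-user Gaussian ISAC MAC with $M\le K$ receive antennas and $J$ additive Gaussian targets. Throughout, the SNRs are fixed, and the i.i.d.\ Rayleigh gains are causally known at all terminals.

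\begin{itemize}
\item \emph{Both array gains are achievable together.} Let $M\le K/\log K$ and $J\le K/\log^4K$. For large $K$, one code has sum rate $M\log(K^2/M)-O(M\log\log K)$ and distortion $O(J/K)$ at every transmitter. A centralized array can improve only the $\log\log K$ term and the constant factor in the distortion (Corollary~\ref{cor:free}).
\item \emph{The first-order tradeoff for one target.} For $J=1$, $D\le1$, and $KD\to\infty$, the sum capacity at distortion $D$ is
\begin{equation}\label{eq:law}
(1+o(1))\min\Big\{M\log\frac{K^2}{M},\ K\log(KD)\Big\}
\end{equation}
(Corollary~\ref{cor:law}). The second term comes from an outer bound that adds the message rates to the rate-limited constraint of~\cite{Liu}.
\item \emph{Commonly decoded descriptions are not enough.} Suppose that each transmitter estimates symbol by symbol from its own echo and from indices that all transmitters decode. Then the distortion is bounded away from zero whenever $J\ge\log K$ (Theorem~\ref{thm:compare}). For $J=\lceil\log K\rceil$ this is worse than the optimum by a factor of order $K/\log K$.
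\end{itemize}

Several of our tools are borrowed. Grouping channel uses with matched gains is the ergodic form~\cite{Nazer,Niesen} of interference alignment~\cite{CJ}. We use it to emulate the shifts that propagation delays provide in~\cite{Grokop}. Alignment has also been proposed for the coexistence of radar and communication~\cite{Cui}. Pairing the gains of two successive hops is from~\cite{Jeon}, uncoded aggregation of observations from~\cite{Gastpar}, and the distribution of quantized precoded samples from~\cite{Simeone}. The entropy accounting in our converse is related to that in~\cite{KSC,Bandemer}. What is new is a scheme in which all the coordination fits into the echoes with negligible loss to either task, together with the converses that identify its performance as optimal in the regimes above.

\subsection{Organization and Notation}

Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendices.

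We write $[1:m]=\{1,\dots,m\}$ and $X^i=(X_1,\dots,X_i)$. The symbols $\Id$, $\Phi^*$, $\|\Phi\|$, and $\|\Phi\|_F$ denote the identity matrix, the conjugate transpose, the operator norm, and the Frobenius norm. Logarithms are binary. All constants, including those implied by $O(\cdot)$ as $K\to\infty$, depend only on the three SNR parameters of the model.

\section{System Model}\label{sec:model}

There are $K\ge2$ single-antenna transmitters, a receiver with $M\in[1:K]$ antennas, and $J\in[1:K]$ targets. Fix $a,b,c>0$. In channel use $i$, the input vector $X_i\in\mathbb C^K$ produces the output $Y_i\in\mathbb C^M$ and the echoes $Z_i\in\mathbb C^K$ given by
\begin{subequations}\label{eq:model}
\begin{align}
Y_i&=\sqrt a\,H_iX_i+N_{0,i},\\
Z_i&=\sqrt b\,G_iX_i+\sqrt{c/J}\,B_iS_i+N_i .
\end{align}
\end{subequations}
Here $S_i\in\mathbb C^J$ is the vector of target states. The gain matrices $H_i$, $G_i$, and $B_i$ have sizes $M\times K$, $K\times K$, and $K\times J$. All entries of the gains, states, and noises are $\CN(0,1)$, independent of each other and over time. The gains $\Theta_i=(H_i,G_i,B_i)$ are revealed to all terminals at the start of use $i$.

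Transmitter $k$ observes only the $k$th entry $Z_{k,i}$ of $Z_i$. It wants target $\tau(k)$, where $\tau$ maps $[1:K]$ onto $[1:J]$. Our results hold for every such map.

\begin{definition}
A $(2^{nR_1},\dots,2^{nR_K},n)$ code consists of
\begin{enumerate}
\item independent messages $W_k$, uniform on $[1:2^{nR_k}]$;
\item encoders $X_{k,i}=f_{k,i}(W_k,Z_k^{i-1},\Theta^i)$ with $\frac1n\sum_{i}\E|X_{k,i}|^2\le1$ for every $k$;
\item a decoder that estimates $W=(W_1,\dots,W_K)$ from $(Y^n,\Theta^n)$;
\item estimators that compute $\hat S_k^n$ from $(W_k,Z_k^n,\Theta^n)$, for $k\in[1:K]$.
\end{enumerate}
\end{definition}

\begin{definition}
A tuple $(R_1,\dots,R_K,D)$ is achievable if some sequence of codes has vanishing error probability and
\begin{equation}
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\E|S_{\tau(k),i}-\hat S_{k,i}|^2\le D,\qquad k\in[1:K].
\end{equation}
A distortion $D$ is \emph{feasible} if it belongs to an achievable tuple. For feasible $D$, the capacity-distortion function $C(D)$ is the supremum of $R_1+\dots+R_K$ over such tuples.
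\end{definition}

Our benchmark is the \emph{centralized array}, in which the transmitters are merged into one terminal with power $K$ that knows all messages and sees all echoes.

\begin{remark}
This is a $K$-user Gaussian counterpart of the model in~\cite{Liu}, with sensing parameter $S_{\tau(k)}$ at transmitter $k$ and with known fading added. The additive term describes returns from an illumination that does not depend on the data. The returns have total power $c$ in each echo, and they share that echo with the signals of all transmitters. The diagonal of $G_i$ is immaterial, since a transmitter can subtract its own signal.
\end{remark}

\section{Main Results}\label{sec:main}

We present the inner bound, the outer bound, the regimes in which they meet, and a comparison with earlier coding architectures. Each theorem asserts the existence of a constant $\kappa$ and remains true when $\kappa$ is increased, so we use one $\kappa$ for all of them.

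\subsection{Inner Bound}

An echo carries only about $\log K$ bits per use. With one target, a transmitter needs all of them to reach distortion of order $1/K$. The data signals arrive at the same antenna at full power, and in our scheme their total rate is too high to be decoded there. The scheme must therefore keep the data out of the way at the echoes, and keep the sensing traffic out of the way at the receiver.

To do this, we group channel uses into frames whose gains agree up to chosen signs. After a Hadamard transform, a frame consists of parallel tones, and every link shifts the tones by an amount that the code chooses. A narrow signal can then be given its own tones at the terminals that want it, and be stacked on other unwanted signals everywhere else. The transmitters take turns in three activities.
\begin{itemize}
\item[(a)] \emph{Data transmission.} Groups of transmitters send on tones that coincide at every echo but are spread out at the receiver. When $M$ is small, each group also beamforms, using precoded samples that it received earlier.
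\item[(b)] \emph{Matched filtering over the air.} Transmitters forward their cleaned echoes, uncoded and at power $O(1/K)$. They do so in frames where their gains to a collecting transmitter are correlated with the conjugates of the gains under which a target was observed. The channel then applies the matched filters of all $J$ targets at once.
\item[(c)] \emph{Announcement of estimates.} The collected estimates are quantized and multicast. These signals lie side by side at the transmitters that want them, and on a single tone at all other terminals.
\end{itemize}

\begin{theorem}\label{thm:inner}
There are constants $\kappa$ and $K_0$ with the following property. Let $K\ge K_0$, $M\le K$, $J\le K/\log^4K$, and $\kappa J/K\le D\le1$. Then $D$ is feasible and
\begin{equation}\label{eq:inner}
C(D)\ge\Big(1-\frac{\kappa\log\log K}{\log K}\Big)\min\Big\{M\log\frac{K^2}{M},\ K\log\frac{KD}{\kappa J}\Big\}.
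\end{equation}
The bound is attained with equal rates for all transmitters.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:inner}.
\end{IEEEproof}

\begin{remark}
The blocklength tends to infinity before $K$ does. As in~\cite{Nazer}, waiting for matched gains causes very long delays, and we have not optimized $\kappa$ or $K_0$. The theorem describes a limit of the channel and makes no claim about small networks or short codes.
\end{remark}

\subsection{Outer Bound}

The rate-limited constraint of~\cite{Liu} compares $\log(1/D)$ with the information that one echo can carry. In a large network the messages must use up part of that information. The reason is that the echoes of one half of the transmitters resolve the inputs of the other half almost as well as the receiver does.

\begin{theorem}\label{thm:outer}
There is a constant $\kappa$ such that, for all $K\ge2$ and $M,J\le K$, every feasible $D$ satisfies
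\begin{subequations}
\begin{align}
D&\ge\frac{J}{J+cK},\label{eq:genie}\\
C(D)&\le M\log\frac{\kappa K^2}{M},\label{eq:coop}\\
C(D)&\le K\log(\kappa KD).\label{eq:couple}
\end{align}
\end{subequations}
The bounds \eqref{eq:genie} and \eqref{eq:coop} also hold for the centralized array.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:outer}.
\end{IEEEproof}

\begin{remark}
Bounds \eqref{eq:genie} and \eqref{eq:coop} are the genie-aided and full-cooperation bounds of~\cite{KHKC,Liu}, evaluated for our channel. Bound \eqref{eq:couple} can be written as
\begin{equation}
\frac{C(D)}{K}+\log\frac1D\le\log K+O(1).
\end{equation}
Without the first term, this is the rate-limited constraint. The first term says that an echo pays, on average, for the rate of one user. For one target, Theorem~\ref{thm:inner} shows that to first order it need not pay for more.
\end{remark}

\subsection{Matching of the Bounds}

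\begin{corollary}\label{cor:free}
Let $K$ be sufficiently large, $M\le K/\log K$, and $J\le K/\log^4K$. Then $D_0=4\kappa J/K$ is feasible and
\begin{equation}
C(D_0)\ge M\Big(\log\frac{K^2}{M}-2\kappa\log\log K\Big).
\end{equation}
The centralized array has sum rate at most $M(\log(K^2/M)+\log\kappa)$ and distortion at least $J/((1+c)K)$, even if it performs only one of the two tasks.
\end{corollary}
\begin{IEEEproof}
For large $K$ we have $D_0\le1$. At $D_0$, the second term of the minimum in \eqref{eq:inner} is $2K$. The first is at most $2M\log K\le2K$. The remaining claims are \eqref{eq:genie} and \eqref{eq:coop}.
\end{IEEEproof}

\begin{corollary}\label{cor:law}
Let $K\to\infty$, with $M\le K$ and $D\le1$ depending on $K$ in such a way that $KD\to\infty$. If $J=1$, or more generally $\log J=o(\log(KD))$, then $C(D)$ is given by \eqref{eq:law}.
\end{corollary}
\begin{IEEEproof}
The hypotheses of Theorem~\ref{thm:inner} hold for large $K$. Both $\log(KD/(\kappa J))$ and $\log(\kappa KD)$ are $(1+o(1))\log(KD)$, and $\log(K^2/M)\ge\log K\to\infty$.
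\end{IEEEproof}

\subsection{Comparison with Existing Architectures}

A code is \emph{open-loop} if its encoders ignore the echoes. The collaborative schemes of~\cite{KHKC,AW,Liu} are not open-loop, but their estimators share a structure. Each works symbol by symbol on the local input, the local echo, and codewords known to both transmitters. The next definition describes that structure for any $K$ and puts no restriction on the encoders.

\begin{definition}
A sequence of codes is of \emph{common-index type} if
\begin{enumerate}
\item each transmitter $k$ computes from $(W_k,Z_k^n,\Theta^n)$ an index $\Lambda_k$ whose number of values is at most exponential in $n$;
\item $P(\Lambda_1=\dots=\Lambda_K)\to1$;
\item $\hat S_{k,i}$ is a function of $(\Lambda_k,\Theta^n,X_{k,i},Z_{k,i})$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:compare}
There is a constant $\kappa$ such that the following holds for all $K\ge2$ and $M,J\le K$. Every tuple achieved by open-loop codes satisfies
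\begin{equation}\label{eq:open}
\sum_kR_k\le M\log(\kappa K\log K),\qquad D\ge\frac{J}{J+c}.
\end{equation}
Every tuple achieved by codes of common-index type satisfies
\begin{equation}\label{eq:common}
D\ge\frac{(\kappa K)^{-2/J}}{1+c}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:compare}.
\end{IEEEproof}

\section{Examples}\label{sec:examples}

\subsection{Both Collaboration Gains at Once}

\begin{example}
Let $M=1$ and $J=\lceil\log K\rceil$. By \eqref{eq:open}, open-loop codes have sum rate at most $(1+o(1))\log K$, and their distortion tends to one. By \eqref{eq:common}, codes of common-index type have distortion at least $(1-o(1))/(4(1+c))$, even when they carry no messages. Corollary~\ref{cor:free} gives a single code with sum rate $2\log K-O(\log\log K)$ and distortion $O((\log K)/K)$. Collaboration through the echoes thus doubles the sum capacity to first order, and at the same time reduces the error at every transmitter by a factor of order $K/\log K$.
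\end{example}

\subsection{A Tradeoff for Large Receive Arrays}

\begin{example}
Let $J=1$, $M=\lfloor\mu K\rfloor$, and $D=K^{-\delta}$, with fixed $0<\mu\le1$ and $0\le\delta<1$. Corollary~\ref{cor:law} gives
\begin{equation}
\lim_{K\to\infty}\frac{C(K^{-\delta})}{K\log K}=\min\{\mu,\,1-\delta\}.
\end{equation}
To first order, sensing costs nothing up to $\delta=1-\mu$. Beyond that point, each further bit of sensing accuracy costs every user one bit of rate. Bounds \eqref{eq:genie} and \eqref{eq:coop} alone would allow the value $\mu$ for all $\delta<1$, so the coupling in \eqref{eq:couple} is essential.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have studied a many-user Gaussian ISAC MAC with additive targets, fixed SNRs, and known Rayleigh fading. When $M\le K/\log K$ and $J\le K/\log^4K$, transmitters linked only by their echoes can act nearly as one array for both tasks simultaneously. For one target, the first-order tradeoff for all $M\le K$ is \eqref{eq:law}. Our bounds need not match when $J$ is a power of $K$ and $M$ exceeds $K/\log K$, and they do not determine the two-user region considered in~\cite{Liu}. The scheme relies on time variation and on global knowledge of the gains. It remains to be seen how much of the gain survives with static channels, local channel knowledge, or limited delay.

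\appendices

\section{Standard Facts}\label{app:facts}

\begin{lemma}\label{lem:facts}
Let $\Phi$ be an $m\times m'$ matrix with i.i.d.\ $\CN(0,1)$ entries, where $m\le m'$. Then
\begin{subequations}
\begin{align}
\E\|\Phi\|^2&\le10m',\label{eq:norm}\\
\E\log\det(\Phi\Phi^*)&\ge m\log\frac{m'}{2e},\label{eq:logdet}\\
\E(\Phi\Phi^*)^{-1}&=\frac{\Id}{m'-m}\quad\text{if }m<m'.\label{eq:inverse}
\end{align}
\end{subequations}
\end{lemma}
\begin{IEEEproof}
The norm of a real standard Gaussian matrix of this size has mean at most $2\sqrt{m'}$~\cite{DS} and, by the Gaussian Poincar\'e inequality, variance at most one. Splitting $\Phi$ into real and imaginary parts gives \eqref{eq:norm}. Identity \eqref{eq:inverse} is in~\cite{TV}, as is the formula $\E\ln\det(\Phi\Phi^*)=\sum_{j=m'-m+1}^{m'}\psi(j)$, where $\psi$ is the digamma function. Now \eqref{eq:logdet} follows from $\psi(j)\ge\ln(j/2)$ and $\prod_{j=m'-m+1}^{m'}j\ge(m'!)^{m/m'}\ge(m'/e)^m$.
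\end{IEEEproof}

We also use the fact that Gaussian noise is the worst noise for a Gaussian input~\cite{DC}. Let $X\sim\CN(0,P\Id)$, a random matrix $\Phi$, and a noise $V$ be mutually independent, with $\E[VV^*]\preceq v\Id$. Then
\begin{equation}\label{eq:worst}
I(X;\Phi X+V\,|\,\Phi)\ge\E\log\det\Big(\Id+\frac Pv\Phi\Phi^*\Big).
\end{equation}

\section{Proof of Theorem~\ref{thm:inner}}\label{app:inner}

We first reduce the problem to a channel in which the code chooses a shift for every link. We then construct and analyze a code for that channel.

\subsection{Frames with Chosen Shifts}

Let $L$ be a power of two, let $\Gamma=\mathbb F_2^{\log L}$, and put $\chi_s(t)=(-1)^{s\cdot t}$ for $s,t\in\Gamma$. A \emph{frame} is specified by gains $\Theta=(H,G,B)$ and shifts $\sigma_{kj}\in\Gamma$. Here $k=0$ stands for the receiver and $j=0$ for the targets. The frame consists of $L$ channel uses, called slots and indexed by $s\in\Gamma$. The gains $\Theta[s]$ of slot $s$ have entries
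\begin{equation}
H_{mj}\chi_s(\sigma_{0j}),\qquad G_{kj}\chi_s(\sigma_{kj}),\qquad B_{k\ell}\chi_s(\sigma_{k0}).
\end{equation}
Apply the unitary transform $x\mapsto L^{-1/2}\sum_s\chi_s(t)x[s]$ to all inputs, outputs, states, and noises of the frame, and call $t\in\Gamma$ a \emph{tone}. Let $h_j$ be the $j$th column of $H$. Since $\chi_s(t)\chi_s(\sigma)=\chi_s(t+\sigma)$, the channel \eqref{eq:model} becomes
\begin{subequations}\label{eq:frame}
\begin{align}
Y(t)&=\sqrt a\sum_{j=1}^Kh_jX_j(t+\sigma_{0j})+N_0(t),\\
Z_k(t)&=\sqrt b\sum_{j=1}^KG_{kj}X_j(t+\sigma_{kj})+\sqrt{\frac cJ}\sum_{\ell=1}^JB_{k\ell}S_\ell(t+\sigma_{k0})+N_k(t).
\end{align}
\end{subequations}
The transformed states and noises are again i.i.d.\ $\CN(0,1)$. Energies and squared errors are preserved.

A \emph{frame code} uses \eqref{eq:frame} for $n_0$ frames. All terminals know in advance a random variable $\Omega$, independent of the messages, states, and noises. It specifies $(\Theta,\sigma)$ for every frame and may contain further randomness. We require that, within each frame, $\Theta$ is independent of $\sigma$ and has the law of $\Theta_i$. Dependence between different frames is allowed. The inputs of transmitter $k$ in a frame are functions of $W_k$, $\Omega$, and its echoes in earlier frames. Rates are normalized by $n_0L$. The code \emph{succeeds} if all messages are decoded, and each transmitter has total energy at most $n_0L$ and total squared error at most $n_0LD/2$.

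\begin{lemma}\label{lem:frames}
Suppose that there are frame codes with rates $R_1,\dots,R_K$, with $n_0\to\infty$, and with success probability tending to one. Then $((1-\delta)R_1,\dots,(1-\delta)R_K,D)$ is achievable on the channel \eqref{eq:model} for every $\delta\in(0,1]$.
\end{lemma}
\begin{IEEEproof}
Fix $\eta>0$. Let a transmitter fall silent whenever its next frame would take its energy above $n_0L$. Project each transmitter's vector of estimates onto the ball of radius $\sqrt{2n_0L}$. This does not increase the error when the vector of states lies in that ball. For large $n_0$, the modified code therefore fails with probability at most $\eta$. Fix such a code.

\emph{Approximate gains.} Partition the space of gains into finitely many cells of positive probability. Define the \emph{perturbed} system by replacing each $\Theta[s]$ in the channel with an independent draw from the law of $\Theta_i$ conditioned on the cell of $\Theta[s]$. The terminals operate as before. By symmetry of the Gaussian law, each $\Theta[s]$ has the law of $\Theta_i$. Hence a fine partition makes the mean-square change of the gains as small as we wish.

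Condition on $\Omega$, the new gains, the messages, and the states. By the chain rule, the relative entropy between the output laws of the two systems is the expected sum of the squared differences of the conditional means of the outputs. The inputs are bounded and the states are independent of the gains. So the average relative entropy tends to zero as the partition is refined. By Pinsker's inequality, we can fix a partition for which the perturbed code fails with probability at most $2\eta$.

\emph{Scheduling.} Run $T$ copies of the code, with independent $\Omega$'s, in $n_0$ stages. Stage $f$ carries frame $f$ of every copy and lasts $\lceil(1+\eta)TL\rceil$ uses of \eqref{eq:model}. The inputs for its $TL$ slots are determined before it begins. In each use, the terminals serve the first waiting slot whose gains lie in the same cell as the current gains. If there is no such slot, they idle and estimate the current states by zero. This rule is causal.

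The number of slots in a given cell is a sum of $T$ i.i.d.\ terms with mean $L\,P(\text{cell})$. By the law of large numbers, all slots of all stages are served with probability tending to one as $T\to\infty$. If some slot is not served, the terminals stop, output zero estimates, and declare an error. The schedule depends only on the $\Omega$'s and on the cells of the gains. Given these, the gains are independent draws from their cells, and the states and noises keep their laws. Outside the vanishing event just described, the copies are thus independent runs of the perturbed code. The power constraint holds surely.

\emph{Outer code.} Each transmitter selects its $T$ inner messages with a random outer code having i.i.d.\ uniform symbols. By Fano's inequality, an inner message and its decoded value have mutual information at least $(1-2\eta)n_0LR_k-1$. So the error probability vanishes as $T\to\infty$ at any rates below $((1-2\eta)R_k-1/(n_0L))/(1+\eta)$.

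\emph{Distortion.} Successful copies contribute at most $D/2$ to each distortion, and idle uses at most $\eta+o(1)$. In a failed copy, the error per slot is at most $4+2\|S\|^2/(n_0L)$, where $S$ is the vector of wanted states. This bound has second moment at most $40$. By the Cauchy--Schwarz inequality, failed copies contribute at most $10K\sqrt\eta$ to the sum of the $K$ distortions. By Markov's inequality, some realization of the $\Omega$'s and outer codebooks keeps both this contribution and the error probability within three times their means. Taking $\eta$ small and $n_0$ large completes the proof.
\end{IEEEproof}

\subsection{The Coding Scheme}

All statements below are for $K$ larger than a constant. We assume $\kappa\ge16$ and impose further lower bounds on $\kappa$ along the way.

\subsubsection{Parameters}
Put
\begin{equation}
\lambda=\log K,\qquad x=\log\frac{KD}{\kappa J}\in[0,\lambda-4].
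\end{equation}
Let $L_0$ be the smallest power of two that is at least $\lambda^2$, and let $L/L_0$ be the smallest power of two that is at least $\lambda$. Then $\lambda^3\le L<4\lambda^3$ and $L_0/L\le1/\lambda$.

Choose a subgroup $\Gamma_0\subset\Gamma$ of size $L_0$ and another coset $\Gamma_1=\Gamma_0+t_1$. Partition $\Gamma\setminus\Gamma_1$ into a set $\cA\supseteq\Gamma_0$ of size $A=L_0+\lceil Lx/\lambda\rceil$ and a set $\cF$ of size $F$. The transmitters will ignore their echoes on $\cA$ and use $\cF$ for sensing. The fraction $\varphi=F/L$ satisfies
\begin{equation}\label{eq:phi}
\varphi\ge1-\frac{x+3}{\lambda}\ge\frac1\lambda,\qquad \varphi^32^x\ge\frac18 .
\end{equation}
For the last inequality, note that either $x+3\le\lambda/2$ and $\varphi\ge1/2$, or else $\varphi^32^x\ge\sqrt K/(8\lambda^3)$.

Let $p=\lceil1/\varphi\rceil$, so that $p\varphi\le2$ and $p\le2\lambda$. Since $pF\ge L$, we can fix an injection $t\mapsto(r(t),u(t))$ from $\Gamma$ into $[1:p]\times\cF$. We distinguish two cases and define a group size $g$ in each:
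\begin{itemize}
\item \textbf{Case I:} $M\le K/(8L)$. Put $g=\lfloor K/(3L)\rfloor$. Then $g\ge K/(4L)\ge2M$.
\item \textbf{Case II:} $M>K/(8L)$. Put $g=\lfloor K/L\rfloor-2J$. Since $JL\le4K/\lambda$, we have $gL\ge(1-9/\lambda)K$.
\end{itemize}
In both cases $K/4\le gL\le K$.

The code has $Q=\lceil\max\{\lambda,16/D\}\rceil$ blocks of $\nu$ frames each, and $\nu\to\infty$. The $Q$ frames that occupy the same position in their blocks form a \emph{thread}. Roles, shifts, and gains are drawn independently for different threads. We describe one thread and use a superscript $q$ for the block.

\subsubsection{Roles and Shifts}
A uniformly random permutation of the transmitters assigns the roles in Table~\ref{tab:roles}, which stay fixed along the thread. There are enough transmitters, because $J(F+p)\le2JL\le8K/\lambda$. Those without a role are silent. Let $\cV$ be the set of workers. In Case~I, each group also has an \emph{owner}, drawn uniformly from $[1:K]$ independently of everything else. The group will carry the owner's data.

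\begin{table}[!t]
\centering
\caption{Roles of the transmitters in one thread}\label{tab:roles}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
\hline
Role & Number & Transmits\\
\hline
Worker in group $\gamma\in\Gamma$ & $g$ per group & data on $\cA$, analog signals on $\cF$\\
Feeder (Case I only) & one per worker & code symbols on $\Gamma_0$\\
Announcer $(\ell,u)\in[1:J]\times\cF$ & $JF$ & a code symbol on tone $0$\\
Collector $(\ell,r)\in[1:J]\times[1:p]$ & $Jp$ & nothing\\
\hline
\end{tabular}
\end{table}

The shifts are as follows:
\begin{itemize}
\item $\sigma_{0j}=\gamma$ if $j$ is a worker in group $\gamma$;
\item $\sigma_{kj}=t_1$ if $j$ is the feeder of worker $k$;
\item $\sigma_{kj}=u$ if $j$ is announcer $(\tau(k),u)$ and transmitter $k$ is not a collector;
\item $\sigma_{k0}^q$ is uniform on $\Gamma$, independently for all $k\in[1:K]$ and all $q$;
\item all other shifts are zero.
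\end{itemize}
For $u\in\cF$, define the \emph{residual}
\begin{equation}\label{eq:residual}
O_k^q(u)=\sqrt{\frac cJ}\sum_{\ell}B^q_{k\ell}S^q_\ell(u+\sigma^q_{k0})+\sqrt b\sum_{j\in\cV}G^q_{kj}X^q_j(u)+N^q_k(u).
\end{equation}
Substituting the shifts into \eqref{eq:frame} gives three properties.
\begin{itemize}
\item[(P1)] On a tone $u\in\cF$, a collector $k$ observes $O_k^q(u)$. Any other transmitter $k$ observes $O_k^q(u)+\sqrt b\,G^q_{kj}X_j^q(0)$, where $j$ is announcer $(\tau(k),u)$.
\item[(P2)] On the tones in $\Gamma_1$, the only input that reaches a worker is that of its feeder.
\item[(P3)] On a tone $t\notin\Gamma_0$, only workers reach the receiver. Group $\gamma$ contributes its inputs on tone $t+\gamma$.
\end{itemize}

\subsubsection{Gains}
All gains are drawn independently, except for the gains from workers to collectors in blocks $2,\dots,Q$. For every $q$ and $j\in\cV$, draw independent uniform signs $\rho^q_{rj}\in\{\pm1\}$, $r\in[1:p]$. For every $\ell$, also draw an independent vector $(\Xi^q_{\ell rj})_{r\in[1:p]}\sim\CN(0,\Id-\mathbf 1\mathbf 1^{\mathsf T}/p)$. The gain from worker $j$ to collector $(\ell,r)$ in block $q+1$ is
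\begin{equation}\label{eq:pair}
G^{q+1}_{(\ell,r),j}=\rho^q_{rj}\Big(\frac{\overline{B^q_{j\ell}}}{\sqrt p}+\Xi^q_{\ell rj}\Big).
\end{equation}
The terms in parentheses, as a vector indexed by $r$, have law $\CN(0,\Id)$. These vectors are independent for different $(\ell,j)$. Hence, given the roles and shifts, the gains of each single frame are i.i.d.\ $\CN(0,1)$, as a frame code requires.

\subsubsection{Codebook Generation}
Every block has its own independent codebooks, which are part of $\Omega$. Their entries are i.i.d.\ circularly symmetric Gaussian. A codeword has one segment per thread, and the sender uses a segment only if it holds the relevant role in that thread.
\begin{itemize}
\item For each transmitter $j$ and target $\ell$ there is an \emph{announcement codebook}. A segment is one symbol of variance $K/(4J)$. It is used when $j$ is an announcer for $\ell$.
\item In Case~I, for each pair $j\ne k$ there is a \emph{feed codebook}. A segment has $L_0$ symbols of variance $1$. It is used when $j$ is the feeder of $k$.
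\item Each transmitter has a \emph{data codebook}. In Case~I, a segment has a vector $w\sim\CN(0,\Id)$ in $\mathbb C^M$ for each $\gamma\notin\Gamma_0$, used when the transmitter owns group $\gamma$. In Case~II, a segment has $A$ symbols of variance $1/4$, used when the transmitter is a worker.
\end{itemize}

\subsubsection{Encoding}
\emph{Data.} Each message is split into $Q-1$ equal parts, which select the data codewords of blocks $2,\dots,Q$. In Case~II, a worker sends its segment on $\cA$. In Case~I, let $H_\gamma$ be the $M\times g$ submatrix of $H$ that belongs to group $\gamma\notin\Gamma_0$. The owner computes
\begin{equation}\label{eq:precode}
\xi=\beta H_\gamma^*(H_\gamma H_\gamma^*)^{-1}w,\qquad\beta^2=\frac{g(g-M)}{M},
\end{equation}
and rounds the real and imaginary parts to multiples of $1/K$, obtaining $\hat\xi$. The workers of the group send the entries of $\hat\xi$ on tone $0$. The owner knows $H_\gamma$ in advance from $\Omega$, so it can supply these entries one block early. For each $k\neq j$, transmitter $j$ losslessly compresses the entries that $k$ must send on its behalf in block $q+1$. The resulting index selects the codeword of block $q$ from the feed codebook of the pair.

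\emph{Analog signals.} Worker $j$ sets $X_j^1(u)=0$ for $u\in\cF$. After block $q$, it subtracts the decoded announcements and obtains its residuals. For $t\in\Gamma$, it puts $U^q_j(t)=O_j^q(t+\sigma^q_{j0})$ if $t+\sigma^q_{j0}\in\cF$, and $U_j^q(t)=0$ otherwise. With probability $\varphi$, therefore, $U_j^q(t)$ is a noisy observation of $S^q(t)$. In the next block it sends
\begin{equation}\label{eq:analog}
X_j^{q+1}(u)=\alpha\sum_{t:\,u(t)=u}\rho^q_{r(t)j}\,U_j^q(t),\qquad u\in\cF,\qquad\alpha^2=\frac1{4bK}.
\end{equation}

\emph{Announcements.} For each $\ell$ and $t$, collector $(\ell,r(t))$ takes its echo on tone $u(t)$ of block $q+1$ and divides it by
\begin{equation}\label{eq:theta}
\theta=\sqrt b\,\alpha\,gL\,\varphi\sqrt{\frac{c}{Jp}}.
\end{equation}
Call the result $\tilde S^q_\ell(t)$. Each transmitter $j$ stacks the values that it has collected for target $\ell$, over all threads, into a vector in $\mathbb C^d$. The dimension $d$ is determined by $\Omega$. It quantizes this vector with a $\sqrt{dD/16}$-net of the ball of radius $\sqrt{2d}$. By the volume bound, there is such a net with at most
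\begin{equation}\label{eq:net}
\big(1+2\sqrt{32/D}\big)^{2d}\le(288/D)^d
\end{equation}
points. The index of the nearest point selects the announcement codeword for $(j,\ell)$ in block $q+2$.

If there is nothing to send, or if an index does not fit its codebook, the first codeword is sent.

\subsubsection{Decoding}
After each block, transmitter $k$ decodes the announcements for $(j,\tau(k))$, $j\in[1:K]$, from the tones in $\cF$. In Case~I, it also decodes the feeds addressed to it from the tones in $\Gamma_1$. The receiver decodes the data of the block from the tones outside $\Gamma_0$.

\subsubsection{State Estimation}
For $q\le Q-2$, the announcements give transmitter $k$ a quantized version of $\tilde S^q_{\tau(k)}(t)$ for every tone and thread. This is its estimate. For the last two blocks its estimate is zero.

\subsection{Analysis of Distortion}

We analyze the \emph{ideal process}, in which every transmitter is handed the correct announcement indices and the correct rounded entries. The actual process agrees with it until the first compression or decoding error. It therefore suffices to show that such errors, and the other causes of failure, have vanishing probability in the ideal process.

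Each codebook is independent of the index that selects its codeword. In the ideal process, the transmitted codewords are thus mutually independent i.i.d.\ Gaussian sequences, independent of the roles, shifts, gains, signs, states, and noises. The residuals and analog signals do not depend on the codewords at all. In particular, the threads are i.i.d. In this subsection we condition on the roles.

\emph{Power of the analog signals.} Let $v=2(1+c)$. We claim that for all $q$, all $u\in\cF$, all workers $j$, and all transmitters $k$ that are not collectors,
\begin{equation}\label{eq:power}
\E|X_j^q(u)|^2\le2\alpha^2v=\frac{1+c}{bK},\qquad\E\big[|O_k^q(u)|^2\,\big|\,\sigma^q_{k0}\big]\le v .
\end{equation}
The first bound is trivial for $q=1$. Suppose that it holds for $q$. Row $k$ of $G^q$ and the shift $\sigma^q_{k0}$ are independent of the analog signals of block $q$. By \eqref{eq:residual}, the second moment of the residual is then at most $c+bK\cdot2\alpha^2v+1=v$. Consequently $\E|U_j^q(t)|^2\le\varphi v$. The sum in \eqref{eq:analog} has at most $p$ terms, and they carry distinct independent signs. So $\E|X_j^{q+1}(u)|^2\le\alpha^2p\varphi v\le2\alpha^2v$, which completes the induction.

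\emph{The matched filter.} Fix $\ell$ and $t$, and write $r=r(t)$ and $u=u(t)$. By (P1), the echo of collector $(\ell,r)$ on tone $u$ of block $q+1$ is
\begin{equation}
\sqrt b\,\alpha\sum_{j\in\cV}\zeta_j+V,\qquad\zeta_j=\frac1\alpha\,G^{q+1}_{(\ell,r),j}X_j^{q+1}(u).
\end{equation}
Here $V$ consists of the target returns and noise of block $q+1$. It has mean zero and variance $1+c$, and it is independent of the $\zeta_j$ and of $S^q$. By \eqref{eq:pair} and \eqref{eq:analog},
\begin{equation}
\zeta_j=\Big(\frac{\overline{B^q_{j\ell}}}{\sqrt p}+\Xi^q_{\ell rj}\Big)\sum_{t':\,u(t')=u}\rho^q_{rj}\,\rho^q_{r(t')j}\,U^q_j(t').
\end{equation}

Let $\mathcal H$ consist of the states and analog signals of block $q$. Given $\mathcal H$, the variable $\zeta_j$ is a function of row $j$ of $B^q$, row $j$ of $G^q$, and the noise, shift, signs, and $\Xi$'s of worker $j$ in block $q$. These collections are independent for different $j$ and independent of $\mathcal H$. So the $\zeta_j$ are conditionally independent. Averaging over the signs leaves only the term $t'=t$, and the $\Xi$'s have mean zero. Since $t+\sigma_{j0}^q+\sigma^q_{j0}=t$, equation \eqref{eq:residual} gives
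\begin{equation}\label{eq:mean}
\E[\zeta_j\,|\,\mathcal H]=\frac1{\sqrt p}\,\E\big[\overline{B^q_{j\ell}}\,U_j^q(t)\,\big|\,\mathcal H\big]=\varphi\sqrt{\frac c{Jp}}\;S^q_\ell(t).
\end{equation}

Given $\mathcal H$, the signs, and the shifts, each of $G^{q+1}_{(\ell,r),j}$ and $X_j^{q+1}(u)$ is a circularly symmetric Gaussian variable. For such a variable, the fourth absolute moment is twice the squared variance. The Cauchy--Schwarz inequality and \eqref{eq:power} then give $\E|\zeta_j|^2\le2\alpha^{-2}\E|X_j^{q+1}(u)|^2\le4v$.

By \eqref{eq:theta} and \eqref{eq:mean}, the collector's echo is therefore $\theta S^q_\ell(t)$ plus an error with second moment at most $b\alpha^2K\cdot4v+1+c=3(1+c)$. From $gL\ge K/4$ and $p\le2/\varphi$ we get $\theta^2\ge cK\varphi^3/(128J)$. Using $J/K=D/(\kappa2^x)$ and \eqref{eq:phi},
\begin{equation}\label{eq:mse}
\E|\tilde S^q_\ell(t)-S^q_\ell(t)|^2\le\frac{384(1+c)}{c}\cdot\frac{D}{\kappa\,\varphi^32^x}\le\frac{3072(1+c)}{c\,\kappa}\,D\le\frac D{16},
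\end{equation}
where the last step holds once $\kappa$ is large enough.

\emph{Quantization.} By \eqref{eq:mse}, each collected value has second moment at most $(5/4)^2<2$. By the law of large numbers over threads, the stacked vectors lie in their balls with probability tending to one, and $d/\nu\to L/K$. By the triangle inequality, the squared error per tone in blocks $1,\dots,Q-2$ is then at most $(2\sqrt{D/16})^2+o(1)=D/4+o(1)$. The last two blocks add at most $2/Q+o(1)\le D/8+o(1)$ to the average. So the distortion condition for success holds with probability tending to one.

\emph{Energy.} We now average over the roles. The mean energy per tone of a transmitter is at most the sum of the following terms:
\begin{itemize}
\item $\frac{JF}{K}\cdot\frac{K}{4J}\cdot\frac1L\le\frac14$ for announcements;
\item $L_0/L\le1/\lambda$ for feeds;
\item $(1+c)/(bK)$ for analog signals;
\item $1/4$ for data.
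\end{itemize}
For the last term in Case~I, note that \eqref{eq:inverse} and symmetry give each entry of $\xi$ unit variance, so the data use at most $4/L$ per tone. The sum is less than one, and the energy condition follows from the law of large numbers.

\subsection{Error Analysis}

For each codebook, the transmitted segments and the decoder's observations are i.i.d.\ over threads. The codewords that were not sent are independent of both. By the usual random coding argument~\cite{EGK}, decoding succeeds with probability tending to one if the number of bits per thread is below the mutual information per thread. The number of codebooks does not grow with $\nu$.

\textbf{Announcements:} By \eqref{eq:net}, any rate above $\frac LK\log\frac{288}{D}$ bits per thread accommodates the index for $(j,\ell)$ with probability tending to one. Let $\tau(k)=\ell$. Transmitter $j$ is an announcer for $\ell$ with probability $F/K$. Given this, $k$ is a collector with probability at most $Jp/(K-1)\le1/\lambda$. If $k$ is not a collector, then by (P1) it receives the symbol through the gain $\sqrt b\,G_{kj}$. The residual acts as independent noise with second moment at most $v$. By \eqref{eq:worst}, this yields at least
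\begin{equation}
\E\log\frac{b|G_{kj}|^2K}{4Jv}\ge\log\frac KJ-\kappa_1
\end{equation}
bits, for a constant $\kappa_1\ge0$. The right side lies in $[0,\lambda]$, because $K/J\ge\lambda^4$. By \eqref{eq:phi}, the mutual information per thread is at least $L/K$ times
\begin{equation}
\Big(1-\frac{x+4}{\lambda}\Big)\Big(\log\frac KJ-\kappa_1\Big)\ge\log\frac KJ-\kappa_1-x-4=\log\frac\kappa D-\kappa_1-4 .
\end{equation}
This exceeds $\log(288/D)$ once $\kappa$ is large enough.

\textbf{Feeds (Case I):} An entry of $K\hat\xi$ is a Gaussian integer with second moment at most $(K+1)^2$. Adding an independent variable uniform on the unit square and using the maximum-entropy bound shows that its entropy is at most $\log(\pi e((K+1)^2+1/6))<3\lambda$. Transmitter $k$ is a worker in a group owned by $j$ with probability at most $1/K$. So $3\lambda/K$ bits per thread suffice for the lossless compression.

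Transmitter $j$ is the feeder of $k$ with probability $gL/(K(K-1))\ge1/(4K)$. In that event, (P2) and \eqref{eq:worst} show that each of the $L_0$ independent symbols conveys at least $\kappa_2=\E\log(1+b|G_{kj}|^2/(1+c))>0$ bits. The mutual information per thread is at least $\kappa_2\lambda^2/(4K)$, which exceeds $3\lambda/K$ for large $K$.

\textbf{Data:} On a tone $t\notin\Gamma_0$, let $V_t$ be the sum of the receiver noise and the received analog signals. The matrix $H$ is independent of the analog signals. By \eqref{eq:power},
\begin{equation}\label{eq:rxnoise}
\E[V_tV_t^*]\preceq\kappa_3\Id,\qquad\kappa_3=1+\frac{a(1+c)}{b}.
\end{equation}

In Case~I, (P3) and \eqref{eq:precode} give, for $\gamma\notin\Gamma_0$,
\begin{equation}
Y(\gamma)=\sqrt a\,\beta w+\sqrt a\,H_\gamma(\hat\xi-\xi)+V_\gamma .
\end{equation}
We have $\E\|H_\gamma(\hat\xi-\xi)\|^2\le(g/K^2)\,\E\|H_\gamma\|_F^2\le M$. So the last two terms together have mean energy at most $2(a+\kappa_3)M$. Since $\beta^2\ge g^2/(2M)\ge K^2/(32ML^2)$,
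\begin{equation}
I(w;Y(\gamma))\ge h(w)-h\Big(w-\frac{Y(\gamma)}{\sqrt a\,\beta}\Big)\ge M\log\frac{a\beta^2}{2(a+\kappa_3)}\ge M\Big(\log\frac{K^2}{M}-6\log\lambda-O(1)\Big).
\end{equation}
Each transmitter owns on average $(L-L_0)/K$ of these groups per thread, and the vectors $w$ are independent. We thus achieve equal rates with any sum below
\begin{equation}\label{eq:rateI}
\Big(1-\frac1\lambda\Big)^2M\Big(\log\frac{K^2}M-6\log\lambda-O(1)\Big).
\end{equation}
The two factors $1-1/\lambda$ account for the tones in $\Gamma_0$ and for the first block. As $\log(K^2/M)\ge\lambda$, this is at least $(1-O(\log\lambda/\lambda))\,M\log(K^2/M)$.

In Case~II, each tone $t\notin\Gamma_0$ carries the data symbols of exactly $Ag$ workers, through an $M\times Ag$ submatrix of $H$. The analog signals on this tone come from other workers. Hence $V_t$ is independent of this submatrix and of the data symbols. By \eqref{eq:worst}, \eqref{eq:rxnoise}, and \eqref{eq:logdet}, the tone conveys at least $\min\{M,Ag\}(\log M-O(1))$ bits about these symbols. Different tones carry independent symbols, so these lower bounds add.

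The receiver decodes all $K$ data codewords jointly, as for a memoryless MAC whose state is the roles and $H$~\cite{EGK}. The rate region of this MAC is a polymatroid, and it is invariant under permutations of the transmitters. Its full sum rate is therefore attained with equal rates. We achieve any sum below
\begin{equation}\label{eq:rateII}
\Big(1-\frac1\lambda\Big)^2\min\{M,Ag\}\,(\log M-O(1)).
\end{equation}
Here $Ag\ge(1-9/\lambda)Kx/\lambda$. Moreover, $M>K/(8L)$ implies that $\log M$ and $\log(K^2/M)$ are both within $3\log\lambda+5$ of $\lambda$. So \eqref{eq:rateII} is at least $(1-O(\log\lambda/\lambda))\min\{M\log(K^2/M),Kx\}$.

The constants implied in \eqref{eq:rateI} and \eqref{eq:rateII} do not depend on $\kappa$. For $\kappa$ and $K_0$ large enough, the frame codes thus succeed with probability tending to one at a sum rate above the right side of \eqref{eq:inner}. Lemma~\ref{lem:frames} completes the proof.

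\section{Proof of Theorem~\ref{thm:outer}}\label{app:outer}

Consider a sequence of codes that achieves $(R_1,\dots,R_K,D)$.

\subsection{The Distortion Bound}

Fix a target $\ell$. Give the estimator all messages, all gains, the states of all other targets, and the vectors $\sqrt{c/J}\,B_{\cdot\ell,i}S_{\ell,i}+N_i$ for $i\in[1:n]$, where $B_{\cdot\ell,i}$ is column $\ell$ of $B_i$. From these it can compute all inputs and echoes recursively, also for the centralized array. With this information, the minimum mean-square error for $S_{\ell,i}$ is
\begin{equation}\label{eq:mmse}
\E\frac{1}{1+(c/J)\|B_{\cdot\ell,i}\|^2}\ge\frac1{1+cK/J}
\end{equation}
by Jensen's inequality. This proves \eqref{eq:genie}.

\subsection{Entropies of the Output and the Echoes}

Let $\Psi_i=\E[X_iX_i^*|\Theta^n]$ and $P_i=\tr\Psi_i/K$, so that $\frac1n\sum_i\E P_i\le1$. Let $\omega_i\ge0$ be random variables with $\E\omega_i\le\bar\omega$. The inequality $1+\omega_iP_i\le(1+\omega_i)(1+P_i)$ and Jensen's inequality give
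\begin{equation}\label{eq:split}
\frac1n\sum_i\E\log(1+\omega_iP_i)\le\log(1+\bar\omega)+1 .
\end{equation}

The noise in each use is independent of the past and of the current inputs. By the chain rule, $h(Y^n|W,\Theta^n)\ge nM\log\pi e$. Fano's inequality and the maximum-entropy bound then give
\begin{equation}\label{eq:fano}
\sum_kR_k\le\frac1nh(Y^n|\Theta^n)-M\log\pi e+o(1)\le\frac Mn\sum_i\E\log\Big(1+\frac{aK}{M}\|H_i\|^2P_i\Big)+o(1).
\end{equation}
By \eqref{eq:norm} and \eqref{eq:split}, the sum rate is at most $M\log(2+20aK^2/M)$. This proves \eqref{eq:coop}. Only the total power was used, so the bound also holds for the centralized array.

For the echoes, define $\mathsf h_k=\frac1nh(Z_k^n|\Theta^n)-\log\pi e$. The state $S_i$ is independent of $(X_i,\Theta^n)$, so the same steps give
\begin{equation}\label{eq:echo}
\frac1K\sum_k\mathsf h_k\le\frac1n\sum_i\E\log\Big(1+b\|G_i\|^2P_i+\frac{c\|B_i\|_F^2}{JK}\Big)\le\log\big(2(1+c)(1+10bK)\big)=:\bar{\mathsf h}.
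\end{equation}

\subsection{The Coupling Bound}

Split $[1:K]$ into two sets $\cT$ and $\cU$ whose sizes differ by at most one, and let $\Upsilon=(W_\cT,S^n,\Theta^n)$. As above, $h(Y^n,Z_\cT^n|W_\cU,\Upsilon)\ge n(M+|\cT|)\log\pi e$. By Fano's inequality,
\begin{align}
n\sum_{k\in\cU}R_k-o(n)&\le I(W_\cU;Y^n,Z_\cT^n|\Upsilon)\notag\\
&\le\sum_{k\in\cT}\big[h(Z_k^n|W_k,S^n,\Theta^n)-n\log\pi e\big]+\big[h(Y^n|Z^n_\cT,\Upsilon)-nM\log\pi e\big].\label{eq:two}
\end{align}

The states are independent of $(W_k,\Theta^n)$, and $\hat S_k^n$ is a function of $(W_k,Z_k^n,\Theta^n)$. The Gaussian rate-distortion bound thus gives $I(S^n;Z_k^n|W_k,\Theta^n)\ge n\log(1/D)-o(n)$. Hence
\begin{equation}\label{eq:first}
h(Z_k^n|W_k,S^n,\Theta^n)-n\log\pi e\le n(\mathsf h_k+\log D)+o(n).
\end{equation}

We next show that the last bracket in \eqref{eq:two} is at most a constant times $nK$. The inputs $X_{\cT,i}$ are functions of $(Z_\cT^n,\Upsilon)$. Subtracting the known terms and dropping the other conditioning gives
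\begin{equation}\label{eq:cond}
h(Y^n|Z_\cT^n,\Upsilon)\le\sum_ih\big(\sqrt a\,H_{\cU,i}X_{\cU,i}+N_{0,i}\,\big|\,\sqrt b\,G_{\cT\cU,i}X_{\cU,i}+N_{\cT,i},\,\Theta^n\big),
\end{equation}
where the subscripts select rows and columns. Fix $i$ and put
\begin{equation}
\Pi_1=aH_{\cU,i}^*H_{\cU,i},\qquad\Pi_2=bG_{\cT\cU,i}^*G_{\cT\cU,i},\qquad\Psi'=\Id+\E[X_{\cU,i}X_{\cU,i}^*|\Theta^n].
\end{equation}
A conditional entropy is at most the Gaussian entropy of the error of any linear estimator. The second-moment matrix of that error increases with the second-moment matrix of the input. We may therefore bound the $i$th term in \eqref{eq:cond} by its value for an input with law $\CN(0,\Psi')$. After subtracting $M\log\pi e$, this value is the expectation of
\begin{equation}
\log\frac{\det(\Id+\Psi'(\Pi_1+\Pi_2))}{\det(\Id+\Psi'\Pi_2)}\le\log\det\Psi'+\log\det(\Id+\Pi_1+\Pi_2)-\log\det(\Id+\Pi_2),
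\end{equation}
where the inequality uses $\Psi'\succeq\Id$. We bound the three terms separately.
\begin{itemize}
\item By concavity and the power constraints, the time average of $\E\log\det\Psi'$ is at most $|\cU|$.
\item By concavity, $\E\log\det(\Id+\Pi_1+\Pi_2)\le|\cU|\log(1+aM+b|\cT|)\le|\cU|\log((1+a+b)K)$.
\item Let $m=\lfloor K/2\rfloor$, and let $\Phi$ be a fixed $m\times m$ submatrix of $G_{\cT\cU,i}$. The Cauchy--Binet formula gives $\det(\Id+\Pi_2)\ge\det(b\Phi\Phi^*)$. By \eqref{eq:logdet}, $\E\log\det(\Id+\Pi_2)\ge m\log(bm/(2e))$.
\end{itemize}
Since $|\cU|\le m+1$ and $m\ge K/3$, the terms of order $K\log K$ cancel. The last bracket in \eqref{eq:two} is thus at most $\kappa_4nK$ for a constant $\kappa_4$.

Finally, add \eqref{eq:two} to the same inequality with $\cT$ and $\cU$ interchanged. By \eqref{eq:first} and \eqref{eq:echo},
\begin{equation}
\sum_{k=1}^KR_k\le K(\bar{\mathsf h}+\log D+2\kappa_4).
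\end{equation}
As $\bar{\mathsf h}\le\log K+O(1)$, this proves \eqref{eq:couple}.

\section{Proof of Theorem~\ref{thm:compare}}\label{app:compare}

\subsection{Open-Loop Codes}

The inputs of different transmitters are independent given $\Theta^n$. So the conditional covariance matrix of $H_iX_i$ has trace at most $MKP_i\max_{m,k}|H_{mk,i}|^2$. The maximum of $MK$ unit exponential variables has mean at most $1+2\ln K$. The first inequality in \eqref{eq:fano}, the maximum-entropy bound, and \eqref{eq:split} give
\begin{equation}
\sum_kR_k\le M\log\big(2+2aK(1+2\ln K)\big).
\end{equation}
The inputs are also functions of $(W,\Theta^n)$. Hence the argument for \eqref{eq:mmse} needs only the $k$th entries of the vectors given to the estimator, and it yields $D\ge1/(1+c/J)$. This proves \eqref{eq:open}.

\subsection{Codes of Common-Index Type}

Let $\Lambda=(\Lambda_1,\dots,\Lambda_K)$. By \eqref{eq:echo}, there are two transmitters $k\ne k'$ with $\mathsf h_k+\mathsf h_{k'}\le2\bar{\mathsf h}$. Their noises are independent, so $h(Z_k^n,Z_{k'}^n|W,\Theta^n)\ge2n\log\pi e$. By Fano's inequality and data processing,
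\begin{equation}\label{eq:index}
H(\Lambda|W,\Theta^n)\le I(\Lambda_k;\Lambda_{k'}|W,\Theta^n)+o(n)\le I(Z_k^n;Z_{k'}^n|W,\Theta^n)+o(n)\le2n\bar{\mathsf h}+o(n).
\end{equation}

Choose a set $\cT$ that contains exactly one transmitter for each target. Let $\mathcal P_i=(W,\Theta^n,S^{i-1},Z^{i-1})$. It determines $X_i$ and is independent of $S_i$. The estimates made at time $i$ by the transmitters in $\cT$ are functions of $(\Lambda,\mathcal P_i,Z_{\cT,i})$. The entries of $S_i$ are independent, so the rate-distortion bound gives
\begin{align}
nJ\log\frac1D-o(n)&\le\sum_iI(S_i;Z_{\cT,i},\Lambda|\mathcal P_i)\notag\\
&=\sum_iI(S_i;Z_{\cT,i}|\mathcal P_i)+\sum_iI(S_i;\Lambda|\mathcal P_i,Z_{\cT,i})\notag\\
&\le nJ\log(1+c)+\sum_i\big[H(\Lambda|\mathcal P_i)-H(\Lambda|\mathcal P_{i+1})\big].
\end{align}
In the last step we used two facts. Each of the $J$ echoes has power $1+c$ once the inputs are subtracted, and $\mathcal P_{i+1}$ contains $(\mathcal P_i,Z_{\cT,i},S_i)$. The final sum telescopes to at most $H(\Lambda|W,\Theta^n)$. By \eqref{eq:index}, $\log(1/D)\le\log(1+c)+2\bar{\mathsf h}/J$, which implies \eqref{eq:common}.

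\end{document}
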